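# An Elementary Proof of Fixed-Time Convergence for a Parameter Adaptation Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Black, Arabi, and Panagou that their adaptation law recovers the unknown parameters of a nonlinear, control-affine system within a fixed time. The settling-time bound and the ranges of the gains are unchanged. We assume, as their construction does implicitly, that the state filter starts at the initial state and that the matrix inverted by the law is nonsingular while the law runs. The bound follows by evaluating two powers of the error at one instant chosen in advance, with no Lyapunov stability theorem, comparison lemma, or settling-time integral. We also determine exactly when the law may be started, and close with two examples showing that neither assumption can be dropped.

## I. Introduction

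A controller that must keep an uncertain system safe can act less cautiously once the uncertainty has been identified, and so it is useful to know in advance when that will happen. Building on the finite-time estimator of Na et al. [2], Black, Arabi, and Panagou [1] designed an adaptation law whose settling time is bounded independently of the initial estimate. They then combined it with a control barrier function. Their later work [3] treats rank-deficient regressors with a different law.

The convergence proof in [1, Theorem 2] derives a scalar differential equation for the error and then cites the fixed-time stability (FxTS) lemma of Polyakov [4, Lemma 1] for the settling time. Polyakov proves that lemma by following the trajectory until a Lyapunov function reaches the level one, and then applying a finite-time estimate of the kind found in [5]. Lu, Liu, and Chen [6] instead split an improper settling-time integral in two. Aldana-López et al. [7] evaluate that integral exactly and apply the comparison lemma, and Garg [8] likewise combines the integral with the comparison lemma.

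The law also inverts an integrated regressor matrix. Such a matrix is usually shown to be invertible by a quantitative result on the preservation of excitation under filtering, such as [9, Lemma 2.6.7] or [10, Lemma 4.4]. These results require a regressor with a bounded derivative.

In this note we prove [1, Theorem 2] without any of these results. Under the two assumptions stated in the abstract, we suppose that the error survives until the deadline and show that, at one explicit earlier time, its weighted square is both at most one and greater than one. There is no case distinction on the initial error, no crossing time, and no comparison solution. Invertibility follows from a separate three-line argument that requires no smoothness of the regressor.

Several ingredients are not ours. The differential equation for the error is from [1], and the two inequalities we extract from it are those underlying [4]. The filtering argument is standard (see, e.g., [10]), and a kernel identity analogous to our Lemma 1 appears in [11, Lemma 9]. Our contribution is a more economical arrangement of these ideas rather than a new stability principle, and its saving over a direct separation of variables is modest. We do not revisit the safety results of [1].

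Section II recalls the system and the filters, and Section III states the problem. Section IV contains the proofs, Section V the two examples, and Section VI our conclusions.

## II. Mathematical Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\lambda_{\max}$ for the largest eigenvalue. Positive-definite matrices are symmetric. Differential equations are understood to hold almost everywhere. We omit the subscript $e$ that [1] attaches to the estimator gains.

### A. System Model

Consider

$$
\dot x=\varphi+\Phi\theta,\qquad \varphi=f(x)+g(x)u,\qquad \Phi=\Delta(x), \tag{1}
$$

with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, and unknown constant parameter $\theta\in\mathbb R^p$. The estimate is $\hat\theta$ and its error is $\tilde\theta=\theta-\hat\theta$.

We work along any trajectory on $[0,\infty)$ for which $x$ is locally absolutely continuous and $\varphi,\Phi$ are measurable and locally bounded. The input may depend on $\hat\theta$.

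**Definition 1.** The regressor is *persistently exciting* (PE) with window $T>0$ if, for some $\epsilon>0$, we have $\int_t^{t+T}\Phi^T\Phi\,dr\succeq\epsilon I$ for all $t\ge0$.

### B. Filtered Regression

Fix $k,\ell>0$ and let $\mathcal D=(k\frac{d}{dt}+1)^2$. The filters of [1] are

$$
\mathcal Dx_f=x,\qquad \mathcal D\varphi_f=\varphi,\qquad \mathcal D\Phi_f=\Phi. \tag{2}
$$

**Assumption 1.** We have $x_f(0)=x(0)$, and $\dot x_f,\varphi_f,\dot\varphi_f,\Phi_f,\dot\Phi_f$ vanish at $t=0$.

**Remark 1.** In [1] it is required that $x_f(0)=\dot x_f(0)=\ddot x_f(0)=0$, and similarly for the other filters. By (2) this forces $x(0)=0$, so it is a special case of Assumption 1.

The auxiliary signals are

$$
P(t)=\int_0^te^{-\ell(t-r)}\Phi_f^T\Phi_f\,dr,\qquad
Q(t)=\int_0^te^{-\ell(t-r)}\Phi_f^T(\dot x_f-\varphi_f)\,dr, \tag{3}
$$

and $W=P\hat\theta-Q$.

## III. Problem Formulation

Let $\Gamma$ be constant and positive definite, and let $c_1,c_2>0$ and $0<\gamma_1<1<\gamma_2$. The adaptation law of [1] is

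$$
\dot{\hat\theta}=-\frac{\Gamma W}{W^TP^{-T}W}\left(c_1\nu^{\gamma_1}+c_2\nu^{\gamma_2}\right),
\qquad
\nu=\tfrac12W^TP^{-T}\Gamma^{-1}P^{-1}W. \tag{4}
$$

Let $t_0\ge0$ be the time at which it is started. The following is needed for (4) to be defined.

**Assumption 2.** The matrix $P(t)$ is invertible for all $t>t_0$.

Since $P$ is positive semidefinite, the denominator in (4) is then positive whenever $W\ne0$. A *solution* is a locally absolutely continuous function $\hat\theta$ on $(t_0,\infty)$ that satisfies (4) at almost every time at which $W\neq0$. Thus any convention may be used at $W=0$. As in [1], the convergence statement concerns solutions that exist; Remark 2 discusses existence.

**Problem 1.** Under Assumptions 1 and 2, show that every solution of (4) reaches $\theta$ within the time

$$
T_b=\frac1{c_1(1-\gamma_1)}+\frac1{c_2(\gamma_2-1)} \tag{5}
$$

and remains there.

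## IV. Main Results

Throughout this section we write

$$
a=1-\gamma_1,\qquad b=\gamma_2-1,\qquad A=\frac1{c_1a},\qquad B=\frac1{c_2b},
$$

so that $a,b>0$ and $T_b=A+B$.

### A. FxTS of the Adaptation Law

The law in [1] runs from time zero, so [1, Theorem 2] is the case $t_0=0$ of the next result.

**Theorem 1.** *Under Assumptions 1 and 2, along every solution of (4) the quantity $\frac12\tilde\theta^T\Gamma^{-1}\tilde\theta$ is nonincreasing, and $\hat\theta(t)=\theta$ for all $t\ge t_0+T_b$.*

*Proof.* By (1) and (2), the residual $\varepsilon=\dot x_f-\varphi_f-\Phi_f\theta$ satisfies $\mathcal D\varepsilon=0$. By Assumption 1, $\varepsilon(0)=0$ and $\dot\varepsilon(0)=(x(0)-x_f(0))/k^2=0$. Hence $\varepsilon\equiv0$, so (3) gives $Q=P\theta$ and $P^{-1}W=-\tilde\theta$.

It follows that $\nu=\frac12\tilde\theta^T\Gamma^{-1}\tilde\theta$ and that the denominator in (4) equals $-\tilde\theta^TW$. Therefore

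$$
\dot\nu=-\tilde\theta^T\Gamma^{-1}\dot{\hat\theta}=-c_1\nu^{\gamma_1}-c_2\nu^{\gamma_2}. \tag{6}
$$

This holds also where $W=0$, since then $\tilde\theta=0$ and both sides vanish. The right-hand side is continuous and nonpositive, so $\nu$ is continuously differentiable and nonincreasing.

Suppose that $\nu(t_0+T_b)>0$. Then $\nu>0$ on $(t_0,t_0+T_b]$, and on this interval (6) gives

$$
\frac{d}{dt}\nu^{-b}\ge c_2b=\frac1B,\qquad \frac{d}{dt}\nu^{a}\le-c_1a=-\frac1A. \tag{7}
$$

Consider the instant $t_1=t_0+B$.

- The positive function $\nu^{-b}$ has been rising at rate at least $1/B$ for a time $B$. Hence $\nu(t_1)^{-b}\ge1$, that is, $\nu(t_1)\le1$.
- The function $\nu^a$ will fall at rate at least $1/A$ for a further time $A$ and still be positive. Hence $\nu(t_1)^a>1$, that is, $\nu(t_1)>1$.

This contradiction shows that $\nu(t_0+T_b)=0$, and by monotonicity $\nu$ remains zero. ∎

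The proof never evaluates anything at $t_0$, so the singularity $P(0)=0$ needs no separate treatment. For solutions that are continuous at $t_0$, the monotonicity gives Lyapunov stability of $\tilde\theta=0$, which is therefore fixed-time stable.

The inequalities (7) also bound the error before the deadline.

**Corollary 1.** *Under the assumptions of Theorem 1, $\|\tilde\theta(t)\|_\infty^2\le2\lambda_{\max}(\Gamma)\,\beta(t-t_0)$ for $t_0<t\le t_0+T_b$, where*

$$
\beta(s)=\begin{cases}(B/s)^{1/b}, & 0<s\le B,\\[2pt] \big((T_b-s)/A\big)^{1/a}, & B\le s\le T_b.\end{cases}
$$

*Proof.* Put $s=t-t_0$. We may assume $\nu(t)>0$, so that (7) holds on $(t_0,t]$. If $s\le B$, the first inequality gives $\nu(t)^{-b}\ge s/B$. If $s\ge B$, it gives $\nu(t_1)\le1$, and the second then gives $\nu(t)^a\le1-(s-B)/A$. Finally, $\|\tilde\theta\|_\infty^2\le\|\tilde\theta\|^2\le2\lambda_{\max}(\Gamma)\nu$. ∎

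### B. Starting the Adaptation Law

Theorem 1 needs no lower bound on the eigenvalues of $P$. Assumption 2 can therefore be verified by a purely qualitative argument.

**Lemma 1.** *Under Assumption 1, for every $t>0$ the matrices $P(t)$ and $G(t)=\int_0^t\Phi^T\Phi\,dr$ have the same kernel.*

*Proof.* We have $v^TP(t)v=0$ exactly when $\Phi_fv\equiv0$ on $[0,t]$, and $v^TG(t)v=0$ exactly when $\Phi v=0$ almost everywhere on $[0,t]$. These conditions are equivalent because $\mathcal D(\Phi_fv)=\Phi v$ with zero initial data. ∎

Thus Assumption 2 holds exactly when $G(t)$ is positive definite for all $t>t_0$. If the regressor is PE with window $T$, we may take $t_0=T$. If $\Delta^T\Delta$ is positive definite everywhere, as in the first case study of [1], we may take $t_0=0$.

**Remark 2.** Fix the plant trajectory, let Assumption 1 hold, and suppose that $P(t_0)$ is invertible. Then a solution exists from every initial estimate. Indeed, (4) reads

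$$
\dot{\tilde\theta}=-\frac{\Gamma P\tilde\theta}{\tilde\theta^TP\tilde\theta}\left(c_1\nu^{\gamma_1}+c_2\nu^{\gamma_2}\right),
$$

whose right-hand side is continuous in $t$ and locally Lipschitz in $\tilde\theta\neq0$. By (6) the local solution continues until it reaches zero, after which we extend it by zero. The extension is absolutely continuous, because on bounded intervals $\|\dot{\tilde\theta}\|\le-C\frac{d}{dt}\sqrt\nu$ for some constant $C$.

The same argument applies at $t_0=0$ if $\Phi$ is continuous at $0$ and $\Phi(0)$ has full column rank. In that case $P(t)/t^5\to\Phi(0)^T\Phi(0)/(20k^4)$ as $t\downarrow0$, and replacing $P$ by $P/t^5$ leaves the displayed equation unchanged.

## V. Case Study

Two scalar examples show why Assumptions 1 and 2 must be read into [1, Theorem 2].

### A. Filter Initialization

Take $\dot x=-x+\theta$ with $x(0)>0$, so that $\Phi=1$. Set $x_f(0)=0$ and keep the other initial values in Assumption 1. The residual is now

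$$
\varepsilon(t)=\frac{x(0)}{k^2}\,t\,e^{-t/k}.
$$

Both $\varepsilon$ and $\Phi_f$ are positive for $t>0$, so $P>0$ and $Q-P\theta>0$. Consequently $W\neq0$ when $\hat\theta=\theta$, and the right-hand side of (4) is nonzero there. The estimate cannot remain at $\theta$ on any time interval.

### B. Late Excitation

Take $\dot x=u+x\theta$ with $x(0)=0$ and $\theta\in[-2,-1]$. Choose $t_*>T_b$, and let $u=0$ on $[0,t_*]$ and $u=1$ afterwards. The state is zero until $t_*$ and then increases toward $1/|\theta|$. Hence the regressor $\Phi=x$ is bounded and PE with window $t_*+1$.

On $[0,t_*]$, however, $P=0$ and the measurements do not depend on $\theta$. No estimator can then identify every $\theta\in[-2,-1]$ by time $T_b$. The PE condition alone therefore does not allow $t_0=0$, and the deadline must be counted from a time after which (4) is defined.

## VI. Conclusion

We proved the fixed-time convergence theorem of [1], with its original settling-time bound, for a consistently initialized filter and an invertible integrated regressor. The proof uses only uniqueness for a linear differential equation, the chain rule, and the mean value theorem. We also showed that the integrated regressor is invertible exactly when the Gramian of the unfiltered regressor is.

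The argument relies on exact measurements and constant parameters. Whether an equally short treatment exists in the presence of noise, where the conditioning of $P$ matters, is left for future work.
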